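# Saving Queries in Black-box Attacks with Surrogate Curvature: A Nearly Tight Trade-off for Gaussian Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior-guided black-box attacks combine queries to a target model with gradients of a white-box surrogate. We ask how many queries can be saved by spending more computation on the surrogate. We study $\ell_2$ attacks in dimension $D\to\infty$, where the surrogate loss and its discrepancy from the target loss are independent isotropic Gaussian polynomials. We assume that the surrogate has quadratic and cubic terms and that its curvature dominates its slope.

The goal is to exceed, by a small $\delta$, the best expected loss of a pure transfer attack with $o(D)$ gradients. With fewer than $c\,\delta^{3/2}D/\log(1/\delta)$ surrogate gradients, we prove that $\Theta(\delta D)$ queries are necessary and sufficient. With $C\delta^{3/2}D$ surrogate gradients, $O(\delta^2D)$ queries suffice, provided they are made along directions of large surrogate curvature. When pure transfer already reaches the surrogate's global maximum, the second rate is optimal even with unlimited access to the surrogate. The lower bounds hold for all adaptive attacks that query exact values or directional derivatives of the target at points where they have called the surrogate.

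## 1 Introduction

A black-box attacker often has two sources of information. Queries to the target are accurate but expensive. Gradients of a surrogate are cheap but biased. The prior-guided random gradient-free (P-RGF) method of Cheng et al. [1] combines them: it computes one surrogate gradient per iteration and biases a batch of finite-difference directions towards it.

The analysis in [1] optimizes a single gradient estimate. Later convergence results treat the prior as a given direction of a given quality [2, 4]. However, a white-box surrogate is a whole function, and the attacker decides how much of it to inspect. Moreover, the experiments in [1] show the surrogate gradient losing its usefulness as the attack proceeds. This leaves a basic question open: once the transfer gradient has been used up, what can the surrogate still do to save queries, and at what cost?

We answer this question for a Gaussian model of the two losses, under the assumptions of Sec. 3.1. Suppose the attacker has $\rho D$ queries and $\kappa D$ surrogate gradients, with $\rho\le1$ and $\kappa\le1/4$. Up to constants and a factor $\log^{2/3}(1/\kappa)$, the optimal improvement over the transfer baseline is

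$$\min\{\sqrt\rho,\ \rho+\kappa^{2/3}\}. \tag{1}$$

We give attacks that achieve (1), and we prove that no attack does better when $\kappa\le\rho^{3/4}$. For larger $\kappa$, the matching bound needs one more assumption: the transfer baseline must equal the surrogate's global maximum.

The law (1) has a threshold. To gain $\delta$, surrogate budgets well below $\delta^{3/2}D$ save at most a constant factor over a bounded number of gradients. At order $\delta^{3/2}D$, the query cost falls from order $\delta D$ to order $\delta^2D$. In particular, every attack that uses $O(1)$ surrogate gradients per query, including P-RGF, is polynomially suboptimal in this model. The better attack uses the surrogate to find directions in which moving costs little surrogate loss, and spends its queries only there.

## 2 Background

### 2.1 Adversarial setup

We place the clean input at the origin and scale the allowed perturbations to the unit $\ell_2$ ball of $\mathbb R^D$. The attacker seeks a point $x$ in this ball with large target loss $f(x)$. We write $|\cdot|$ for the Euclidean norm.

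### 2.2 Attacks based on both transferability and queries

Cheng, Wu and Zhu [2] prove convergence rates for prior-guided methods with a directional-derivative oracle. Ryabchenko, Qian and Mou [4] adapt to hints of unknown quality. Cheng et al. [3] model the target as a Gaussian process centered at a multiple of the surrogate loss, and prove a regret upper bound. We adopt their decomposition of the target into a surrogate and a Gaussian residual.

Earlier attacks choose query directions from surrogate gradients [5], from singular vectors of a surrogate Jacobian [6], or from an estimated Hessian of the target [7]. Głuch and Urbanke [8] prove query lower bounds in a different model. These works do not determine the trade-off between surrogate computation and target queries.

### 2.3 Optimization of Gaussian landscapes

Isotropic Gaussian polynomials are the Hamiltonians of spherical spin glasses. Subag [9] optimizes them by small orthogonal steps along top Hessian directions, and Sellke [11] handles a linear term by an initial fixed-point phase. Our attacks build on both ideas. Our baseline $A$ below is the threshold that Huang and Sellke [10] proved optimal for Lipschitz algorithms in even models, and our weight function $B$ comes from their variational formula. Benning and Döring [13] analyze a bounded number of gradient steps on such landscapes.

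Our lower bound must handle discontinuous algorithms, a number of gradients proportional to $D$, and a second oracle. It uses adaptive Gaussian conditioning, as in matrix–vector lower bounds [14], and a tilting argument in the spirit of Eldan's measure decompositions [16].

## 3 Methodology

### 3.1 Attack framework

**Losses.** Let $f=h+g$, where $h$ is the surrogate and $g$ is the residual:

$$h(x)=\frac1{\sqrt D}\sum_{p=1}^P\alpha_p\langle G_p,x^{\otimes p}\rangle,\qquad g(x)=\frac1{\sqrt D}\sum_{p=1}^P\beta_p\langle \tilde G_p,x^{\otimes p}\rangle .$$

All tensor entries are independent standard Gaussians. The coefficients are nonnegative and do not depend on $D$. Put $\xi(t)=\sum_p\alpha_p^2t^p$ and $\zeta(t)=\sum_p\beta_p^2t^p$.

For example, suppose the target and a surrogate network have identically distributed Gaussian losses of this form, with correlation $\alpha\in(0,1)$. Then $h$ is $\alpha$ times the surrogate loss, and $\alpha$ is the limiting cosine similarity of the two gradients, as in [1].

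**Assumption 1.** $\alpha_2>0$, $\alpha_3>0$, $\zeta\ne0$, and $\xi''(1)>\xi'(1)$.

The last condition says that curvature dominates slope. It holds whenever the perturbation radius is large enough, since radius $\epsilon$ replaces $\xi(t)$ by $\xi(\epsilon^2t)$. Assumption 1 is in force throughout, and the constants $c,C>0$ depend only on $\xi$ and $\zeta$.

**Oracles.** A *call* at $y$ returns $h(y)$ and $\nabla h(y)$. A *query* returns one exact linear functional of $g$, chosen by the attacker.

After a call at $y$, learning $f(y)$ or a directional derivative of $f$ at $y$ costs one query. This covers P-RGF in the limit of vanishing finite-difference step, which is the setting analyzed in [1, 2]. An attack that makes $K$ calls and evaluates $f$ at $T$ arbitrary points is covered with $K+T$ calls and $T$ queries.

**Value.** Let $V_D(\rho,\kappa)$ be the supremum of $\mathbb Ef(x)$ over all adaptive randomized attacks with at most $\rho D$ queries, at most $\kappa D$ calls, and output $|x|\le1$. Computation is unrestricted. Let $V^-$ and $V^+$ be its lower and upper limits as $D\to\infty$, with $\rho$ and $\kappa$ fixed.

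**Baseline.** Let $\sigma=\sqrt{\xi''}$. The function $q\xi''(q)-\xi'(q)$ is strictly increasing on $[0,1]$ and has a unique zero $q_*\in[0,1)$. Define

$$I=\int_{q_*}^1\sigma(q)\,dq,\qquad A=q_*\sigma(q_*)+I,\qquad Z=\zeta(1)-\zeta(q_*).$$

The results below imply that $V^\pm(0,\kappa)\to A$ as $\kappa\to0$. Thus $A$ is the optimal value of pure transfer with a vanishing number of calls per dimension.

### 3.2 Curvature-guided queries

A first phase uses $O(1)$ calls and no queries to reach a point $m$ with $|m|^2\approx q_*$ (Appendix A.2). Let $U$ be the span of the directions used so far, so that $m\in U$. We then take $k$ small orthogonal steps.

The basic operation is a Lanczos chain of length $\ell$. Given a unit vector $v_1\perp U$, the routine $\mathrm{Chain}(v_1)$ adds $v_1$ to $U$. For $j=1,\dots,\ell-1$, it lets $v_{j+1}$ be the normalized component of $\nabla^2h(m)v_j$ orthogonal to $U$, and adds it to $U$. Each Hessian–vector product costs one call, by a finite difference of gradients.

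> **Algorithm 1** Curvature-guided attack
>
> **Input:** $m$ and $U$ from the first phase; budget $\rho$; chain length $\ell$; number of steps $k$.
>
> 1. Set $\tau=(1-|m|^2)/k$ and $q_s=|m|^2+s\tau$ for $0\le s<k$.
> 2. Set $n_s=\lfloor\rho D\,\zeta'(q_s)/\sum_{s'}\zeta'(q_{s'})\rfloor$ and $c_j=\sqrt{2/(\ell+1)}\,\sin\frac{\pi j}{\ell+1}$.
> 3. **For** $s=0,\dots,k-1$:
>    - For $i=1,\dots,n_s$, draw a random unit $v_1\perp U$, run $\mathrm{Chain}(v_1)$, and set $u_i=\sum_jc_jv_j$.
>    - Query $\gamma_i=\langle\nabla f(m)-\nabla h(m),u_i\rangle$ for $i=1,\dots,n_s$.
>    - Update $m\leftarrow m+\sqrt\tau\,\sum_i\gamma_iu_i/|\gamma|$.
> 4. **Return** $m$.

One can also reverse the order: query random directions first, then run a single chain from the resulting estimate. This needs only $O(1)$ calls in total.

**Theorem 1** (Proof in Appendix A.2). *For $0<\rho<1$ and every $\kappa>0$,*

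$$V^-(\rho,\kappa)\ \ge\ q_*\sigma(q_*)+\sqrt{I^2+\rho Z}. \tag{2}$$

*If $\ell$ is a positive integer with $\ell\rho<1$ and $\ell\rho\le\kappa$, then Algorithm 1 gives*

$$V^-(\rho,\kappa)\ \ge\ q_*\sigma(q_*)+I\sqrt{1-\ell\rho}\,\cos\frac{\pi}{\ell+1}+\sqrt{\rho Z}. \tag{3}$$

*Consequently, for $0<\rho\le1$ and $\kappa>0$,*

$$V^-(\rho,\kappa)\ \ge\ A+c\min\{\sqrt\rho,\ \rho+\kappa^{2/3}\}. \tag{4}$$

In (2) the two sources of information combine as a root of a sum of squares. In (3) they add, apart from a small loss. This is the origin of the quadratic saving.

### 3.3 Limits of all attacks

Our main result shows that the surrogate cost of Algorithm 1 is necessary, up to a logarithm.

**Theorem 2** (Proof in Appendix A.3). *For every $\rho\ge0$ and $0<\kappa\le1/4$,*

$$V^+(\rho,\kappa)\ \le\ A+C\Big(\rho+\big(\kappa\log(1/\kappa)\big)^{2/3}\Big).$$

The proof expresses the output in a basis generated by the calls. A point with nearly optimal surrogate loss must nearly solve a triangular recursion in this basis. The recursion forces the attacker to commit to most of its earlier coordinates as it goes. A resolvent inequality then bounds what it can gain from the remaining freedom.

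The square-root term has a simpler explanation. Let $\mathrm{OPT}=\limsup_D\mathbb E\max_{|x|\le1}h(x)$.

**Proposition 1** (Proof in Appendix A.4). *For all $\rho$ and $\kappa$, and also with complete knowledge of $h$,*

$$V^+(\rho,\kappa)\le V^+(0,\kappa)+\sqrt{\rho\,\zeta(1)}\le \mathrm{OPT}+\sqrt{\rho\,\zeta(1)}.$$

It is known that $\mathrm{OPT}=A$ when $1/\sigma$ is concave on $(0,1]$ [9, 12]. An example satisfying Assumption 1 is $\xi(t)=t^2+(t^3+t^4)/30$. Theorems 1 and 2 do not need this condition.

### 3.4 The trade-off

**Corollary 1** (Proof in Appendix A.4). *Let $0<\rho\le1$ and $0<\kappa\le1/4$. If $\kappa\le\rho^{3/4}$ or $\mathrm{OPT}=A$, then*

$$c\min\{\sqrt\rho,\rho+\kappa^{2/3}\}\ \le\ V^\pm(\rho,\kappa)-A\ \le\ C\min\{\sqrt\rho,\rho+\kappa^{2/3}\}\log^{2/3}(1/\kappa).$$

*If $\mathrm{OPT}=A$ and $\alpha_1=0$, then $V^\pm(\rho,\kappa)-A=(1+o(1))\sqrt{\rho\,\zeta(1)}$ as $\rho\to0$ with $\kappa/\rho^{3/4}\to\infty$.*

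## 4 Comparison of Attacks

Table 1 inverts these bounds. The second row includes P-RGF with any batch size. It also includes any attack that evaluates $f$ at arbitrary points and uses $O(1)$ surrogate gradients per evaluation. Algorithm 1 uses order $\delta^{-1/2}$ surrogate gradients per query.

**Table 1.** Queries needed to reach expected loss $A+\delta$, for small fixed $\delta$ and $D\to\infty$, under Assumption 1. The derivation is in Appendix A.4.

| Surrogate calls | Necessary queries | Sufficient queries |
|---|---|---|
| $\kappa D$, with $0<\kappa\le c\,\delta^{3/2}/\log(1/\delta)$ | $\Omega(\delta D)$ | $O(\delta D)$ |
| $O(1)$ per query | $\Omega(\delta^{3/2}D/\log(1/\delta))$ | $O(\delta^{3/2}D)$ |
| At least $C\delta^{3/2}D$ | $\Omega(\delta^2D)$, if $\mathrm{OPT}=A$ | $O(\delta^2D)$ |

## 5 Conclusion

For Gaussian losses whose surrogate is dominated by curvature, the surrogate remains useful after its transfer gradient has been exhausted. Its curvature reduces the query cost of a further gain $\delta$ from order $\delta D$ to order $\delta^2D$. Up to a logarithm, $\delta^{3/2}D$ surrogate gradients are necessary and sufficient for this saving.

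The results are asymptotic and concern exact answers and the $\ell_2$ ball. We have not tested the method on trained networks. We also do not remove the logarithm in Theorem 2, or prove a matching bound when $\mathrm{OPT}>A$ and $\kappa\gg\rho^{3/4}$.

## A Proofs

### A.1 Preliminaries

Write $h(x)=D^{-1/2}\langle G,\phi(x)\rangle$, where $\phi(x)=(\alpha_px^{\otimes p})_p$ and $G$ is standard Gaussian. Define $\tilde G$ and $\tilde\phi$ for $g$ in the same way. Put $\psi(x)=(\sqrt p\,\alpha_px^{\otimes(p-1)})_p$. Then

$$\langle\phi(x),\phi(y)\rangle=\xi(\langle x,y\rangle),\qquad\langle\psi(x),\psi(y)\rangle=\xi'(\langle x,y\rangle).$$

On the unit ball, these maps and their first two derivatives have operator norm at most $C$. In this appendix, $o(1)$ refers to $D\to\infty$ with all other parameters fixed. We use three standard facts.

**(P1) Uniform bounds.** By a net argument, a standard Gaussian tensor of fixed order has injective norm $O(\sqrt D)$, with Gaussian tails. Hence the suprema over the unit ball of $|h|$, $|g|$ and the operator norms of their first three derivatives have bounded second moments. They are at most $C$ with probability $1-o(1)$. Applying the same bound to the partial traces of $\tilde G_p$, whose entries are independent $N(0,D)$ variables, gives $\sup|\operatorname{Tr}\nabla^2g|\le C\sqrt D$ with probability $1-o(1)$.

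**(P2) Adaptive conditioning.** Suppose linear functionals of a standard Gaussian vector are revealed one at a time, each chosen from earlier answers and independent randomness. Given the past, the component orthogonal to the revealed functionals is still standard Gaussian. This follows by Gram–Schmidt and induction.

In particular, let $\hat G$ be the projection of $\tilde G$ onto the span of the queried functionals. For every $y$ in the unit ball determined by $h$, the attacker's seed and the query answers,

$$\mathbb Eg(y)=D^{-1/2}\,\mathbb E\langle\hat G,\tilde\phi(y)\rangle,\qquad \mathbb E|\hat G|^2\le\rho D. \tag{5}$$

**(P3) Martingale bound.** Let $X_n$ be adapted and $k_n$ predictable. Suppose that $\mathbb E[e^{\lambda X_n}\mid\mathcal F_{n-1}]\le e^{C\lambda^2k_n^2/D}$ for all real $\lambda$. For fixed $\lambda,\Lambda>0$, Markov's inequality for the exponential supermartingale gives, with probability at least $1-e^{-\Lambda}$,

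$$\sum_nX_n\le \frac{C\lambda}{D}\sum_nk_n^2+\frac\Lambda\lambda.$$

### A.2 Proof of Theorem 1

We analyze the attacks with exact Hessian–vector products. Generate each random direction by projecting and normalizing an independent Gaussian vector. For fixed $D$, the finite-difference implementation then converges almost surely to the exact one as its step tends to zero. Expected losses converge by (P1). The same applies to finite differences of $f$.

**First phase.** If $q_*=0$, take a fixed nonzero $m$ of arbitrarily small norm and let $U$ be its span. Then $\mathbb Ef(m)=0$.

If $q_*>0$, write $\sigma_*=\sigma(q_*)$, and set $r_0=0$ and $r_j=\xi'(r_{j-1})/\sigma_*^2$. The strictly convex function $\xi'$ is tangent to $q\mapsto\sigma_*^2q$ at $q_*$, so $r_j\uparrow q_*$. Start at $m_0=0$. Let $w_j$ be the normalized component of $\nabla h(m_{j-1})$ orthogonal to $w_1,\dots,w_{j-1}$, and put

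$$m_j=m_{j-1}+\sqrt{r_j-r_{j-1}}\,w_j.$$

For $j\ge2$ and $w\perp w_1,\dots,w_{j-1}$, we have $\partial_wh(m_{j-2})=0$. The vector $\partial_w\phi(m_{j-1})-\partial_w\phi(m_{j-2})$ is orthogonal to every earlier functional $\partial_{w'}\phi(m_i)$, $i\le j-2$, because both of its terms have inner product $\xi'(r_i)\langle w,w'\rangle$ with it. For unit $w$, its squared norm is

$$\xi'(r_{j-1})-\xi'(r_{j-2})=\sigma_*^2(r_j-r_{j-1}).$$

By (P2), $\mathbb E\,\partial_{w_j}h(m_{j-1})=\sigma_*\sqrt{r_j-r_{j-1}}+o(1)$. This also holds for $j=1$.

Given the observed gradients, the conditional mean of $h(x)$ is a combination of the functions $\xi'(\langle x,m_i\rangle)\langle x,w'\rangle$ with $i<j$. These are affine along $w_j$. So step $j$ gains $\sigma_*(r_j-r_{j-1})+o(1)$ in expectation.

After $J$ steps, set $m=m_J$ and $U=\operatorname{span}(w_1,\dots,w_J)$. Since $m$ is independent of $g$, we have $\mathbb Ef(m)=\sigma_*r_J+o(1)$. This is arbitrarily close to $q_*\sigma_*$ for large $J$.

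**A chain.** This is the usual tridiagonalization argument [15]. Let $H=\nabla^2h(m)$ and $q=|m|^2$. Just before $v_j$ is added to $U$, every functional of $h$ used so far has the form $\partial_{w'}\phi(m')$ or $\partial_{v'}\partial_{w'}\phi(m')$ with $m',v'\in U$. Its inner product with $\phi(x)$ is affine in the $U^\perp$ component of $x$. It is therefore orthogonal to $\partial_v\partial_w\phi(m)$ for all $v,w\perp U$.

By (P2), $v_j^\top Hv_j$ is conditionally centered. Also, the component of $Hv_j$ orthogonal to $U$ and $v_j$ is conditionally an isotropic Gaussian with coordinate variance $\sigma(q)^2/D$. Its norm equals $v_{j+1}^\top Hv_j$. By construction, $v_i^\top Hv_j=0$ for $i>j+1$.

Thus, if $\dim U\le\omega D+O(1)$ throughout and $u=\sum_jc_jv_j$ with fixed $c_j\ge0$, then

$$\tfrac12\mathbb E\,u^\top Hu\ \ge\ \sigma(q)\sqrt{1-\omega}\ \sum_{j<\ell}c_jc_{j+1}-o(1). \tag{6}$$

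**Proof of (3).** Consider step $s$ of Algorithm 1, with displacement $d$. The $u_i$ are orthonormal, and are orthogonal to all base points so far and all earlier query directions. Hence the functionals $\partial_{u_i}\tilde\phi(m)$ are orthogonal to one another and to all earlier queries. Given $h$ and the past, $\gamma$ is therefore an isotropic Gaussian with coordinate variance $\zeta'(q_s)/D$.

As in the first phase, the conditional mean of $g$ is affine along $d$. Therefore

$$\mathbb E[g(m+d)-g(m)]=\sqrt\tau\,\mathbb E|\gamma|=\sqrt{\tau\zeta'(q_s)n_s/D}+o(1). \tag{7}$$

The direction $\gamma/|\gamma|$ is conditionally uniform. So $\mathbb E\langle\nabla h(m),d\rangle=0$ and $\mathbb E\,d^\top Hd=(\tau/n_s)\sum_i\mathbb E\,u_i^\top Hu_i$. The sine coefficients satisfy $\sum c_jc_{j+1}=\cos\frac\pi{\ell+1}$. Taylor's formula, (P1) and (6) with $\omega=\ell\rho$ give

$$\mathbb E[h(m+d)-h(m)]\ge\tau\sigma(q_s)\sqrt{1-\ell\rho}\,\cos\frac\pi{\ell+1}-C\tau^{3/2}-o(1).$$

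The terms (7) sum to $(\rho\tau\sum_s\zeta'(q_s))^{1/2}+o(1)$. Let $D\to\infty$, then $k\to\infty$, and finally let the squared starting radius tend to $q_*$. This proves (3). The number of calls is at most $(\ell-1)\rho D+O(1)\le\kappa D$.

**Proof of (2).** Keep the same $\tau$, $q_s$ and $n_s$. At step $s$, query $n_s$ orthonormal directions $u_i$ that are orthogonal to $U$ and to all earlier query directions. Do not add them to $U$. Run one chain from $v_1=\sum_i\gamma_iu_i/|\gamma|$, and move by $d=\sqrt\tau\sum_jc_jv_j$, where $(c_j)$ is now any nonnegative unit vector. Both $\dim U$ and the number of calls are $O(1)$.

The law of $\gamma$ is as before. Replacing $\gamma$ by $-\gamma$ reverses $d$, so the linear term of $h$ again has mean zero. The quadratic term is bounded by (6) with $\omega=0$.

The conditional mean of $g$ is again affine along $d$. Each $v_j$ with $j\ge2$ is conditionally centered, so only $v_1$ contributes. The gain in $g$ is thus $c_1$ times (7).

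Take $c_j\propto t^{j-1}$ with $0<t<1$, and let $\ell\to\infty$ after the other limits. We obtain the value

$$q_*\sigma(q_*)+tI+\sqrt{1-t^2}\sqrt{\rho Z}.$$

Maximizing over $t$ proves (2).

**Proof of (4).** Inequality (2), applied with $\rho/2$, gives a gain of at least $c\rho$. Next apply (3) with

$$\rho'=\min\{\rho,c_0\kappa^{4/3},c_0\},\qquad \ell=\lceil C_0\rho'^{-1/4}\rceil.$$

The gain is at least $\sqrt{\rho'Z}-I(\ell\rho'+\pi^2/(2\ell^2))$. Choose $C_0$ large and then $c_0$ small. Then $\ell\rho'<\min\{1,\kappa\}$, and the gain is at least $\frac12\sqrt{\rho'Z}\ge c\min\{\sqrt\rho,\kappa^{2/3}\}$. The better of the two attacks proves (4). ∎

### A.3 Proof of Theorem 2

Fix an attack with output $x$. By padding, assume that it makes exactly $K=\lfloor\kappa D\rfloor$ calls. Put

$$N=2K\le D/2,\qquad\theta=(\kappa\log(1/\kappa))^{1/3},$$

so that $\kappa\le\theta^3\le1$. All estimates below are uniform over attacks.

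Let $\mathcal F_0$ be generated by the seed and the whole function $g$. Let $\mathcal G\in\mathcal F_0$ be the event that $g$ satisfies the bounds in (P1). The query budget will be used only in the last step.

For $a\in\mathbb R^N$, write $a_{\le n}$ and $a_{<n}$ for its truncations, and $a^{\rm ev}$ for the vector with the odd coordinates set to zero.

#### Step 1: Coordinates generated by the calls

**Lemma 1.** *There are a filtration $\mathcal F_0\subset\dots\subset\mathcal F_N$, orthonormal vectors $e_1,\dots,e_N$, vectors $p_1,\dots,p_N$ and functions $Y_1,\dots,Y_N$ with the following properties. We identify $a\in\mathbb R^N$ with $\sum_na_ne_n$.*

1. *The $e_n$ are determined by $h$, the seed and the query answers. If $\Pi$ projects onto their span, then $\mathbb Eh(x)=\mathbb Eh(\Pi x)$.*
2. *$p_n$ is $\mathcal F_{n-1}$-measurable and lies in $\operatorname{span}\psi(\mathbb R^{n-1})$. It is zero for odd $n$, and the $p_n$ with $n$ even are orthonormal.*
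3. *$Y_n$ is an $\mathcal F_n$-measurable function on the unit ball of $\mathbb R^n$. On $\mathcal G$, for all $a,a'$ in this ball and all real $\lambda$,*
$$\mathbb E[e^{\lambda Y_n(a)}\mid\mathcal F_{n-1}]\le e^{C\lambda^2/D},\qquad \mathbb E[e^{\lambda(Y_n(a)-Y_n(a'))}\mid\mathcal F_{n-1}]\le e^{C\lambda^2|a-a'|^2/D}.$$
4. *Put $\pi_n(a)=\langle p_n,\psi(a)\rangle$ and $F(a)=\sum_na_n\pi_n(a)$. With probability $1-o(1)$, every $|a|\le1$ satisfies*
$$h(a)+g(a^{\rm ev})\le F(a)+\sum_na_nY_n(a_{\le n})+C\kappa.$$

*Proof.* Let $E_n=\operatorname{span}(e_1,\dots,e_n)$ and $\mathcal H_n=\operatorname{span}\phi(E_n)$. For $y\in E_n$ and $w\perp E_n$, define $\psi(y)\cdot w=\partial_w\phi(y)$, and extend linearly to $p\in\operatorname{span}\psi(E_n)$. Differentiating the kernel shows that this is well defined and that

$$\langle p\cdot w,p'\cdot w'\rangle=\langle p,p'\rangle\langle w,w'\rangle,\qquad\langle\phi(x),p\cdot w\rangle=\langle p,\psi(x)\rangle\langle w,x\rangle. \tag{8}$$

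In particular, $p\cdot w\perp\mathcal H_n$. Also, $p\cdot e_{n+1}\in\mathcal H_{n+1}$.

We reveal $G$ in stages, and let $\mathcal F_n$ be generated by $\mathcal F_0$ and the first $n$ stages. We maintain the following invariant. After stage $n$, the revealed subspace is

$$\mathcal H_n\oplus\operatorname{span}\{p_i\cdot w:\ i\le n,\ w\perp E_n\},$$

and $G$ is orthogonal to the second summand.

- At stage $n=2j-1$, the point $y_j$ of the $j$th call is known. Choose $e_n$ by a fixed rule so that $y_j\in E_n$, and set $p_n=0$.
- At stage $n=2j$, choose by a fixed rule a unit vector $p_n\in\operatorname{span}\psi(E_{n-1})$, orthogonal to the earlier ones, with $\psi(y_j)\in\operatorname{span}(p_1,\dots,p_n)$. There is room because $\alpha_2>0$. Reveal $\Gamma_n\in E_{n-1}^\perp$, defined by $\langle\Gamma_n,w\rangle=\langle G,p_n\cdot w\rangle$. By (8) and (P2), it is conditionally standard Gaussian. Set $e_n=\Gamma_n/|\Gamma_n|$.

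In both cases, finish the stage by revealing $G$ on $\mathcal H_n$. This preserves the invariant. After stage $2j$, the answer to call $j$ is determined, because $\psi(y_j)\in\operatorname{span}(p_1,\dots,p_{2j})$. The invariant at stage $N$ gives $\mathbb E[h(x)\mid\mathcal F_N]=h(\Pi x)$. This proves parts 1 and 2.

The projection of $G$ onto $\mathcal H_n\ominus\mathcal H_{n-1}$ is $|\Gamma_n|\,p_n\cdot e_n+Z_n$, where the first term is absent for odd $n$. Given $\mathcal F_{n-1}$ and, for even $n$, $\Gamma_n$, the vector $Z_n$ is a centered Gaussian with covariance at most the identity. The increment $\phi(a_{\le n})-\phi(a_{<n})$ lies in $\mathcal H_n\ominus\mathcal H_{n-1}$. Hence

$$h(a_{\le n})-h(a_{<n})=\frac{|\Gamma_n|}{\sqrt D}\,a_n\pi_n(a)+a_nY_n^h(a),$$

where

$$Y_n^h(a)=\frac1{\sqrt D}\int_0^1\langle Z_n,\partial_{e_n}\phi(a_{<n}+ta_ne_n)\rangle\,dt.$$

The bounds on $\phi$ show that $Y^h_n$ satisfies the estimates in part 3, under the same conditioning. Chi-square concentration gives $\max_{n\text{ even}}\big||\Gamma_n|/\sqrt D-1\big|\le C\kappa$ with probability $1-o(1)$. Since $\sum_n|a_n\pi_n(a)|\le\sqrt{\xi'(1)}$, replacing these factors by $1$ costs $C\kappa$.

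We turn to $g$. For even $n$, the vector $e_n$ is conditionally uniform on the unit sphere of $E_{n-1}^\perp$, whose dimension $D'$ is at least $D/2$. Define

$$J_a(w)=\int_0^1\langle\nabla g(a^{\rm ev}_{<n}+ta_nw),w\rangle\,dt.$$

Then $g(a^{\rm ev}_{\le n})-g(a^{\rm ev}_{<n})=a_nJ_a(e_n)$ and $\nabla J_a(w)=\nabla g(a^{\rm ev}_{<n}+a_nw)$. On $\mathcal G$, the functions $J_a$ and $J_a-J_{a'}$ are therefore Lipschitz on that sphere, with constants $C$ and $C|a-a'|$. By concentration on the sphere,

$$Y^g_n(a)=J_a(e_n)-\mathbb E[J_a(e_n)\mid\mathcal F_{n-1}]$$

satisfies the estimates in part 3.

It remains to bound the subtracted mean. By the divergence theorem, the average of $g$ over a sphere of radius $|a_n|$ parallel to $E_{n-1}^\perp$ differs from its value at the center by at most

$$\frac{a_n^2}{2D'}\sup\big|\operatorname{Tr}(\nabla^2g|_{E_{n-1}^\perp})\big|\le\frac{Ca_n^2(\sqrt D+N)}{D}\le C\kappa a_n^2$$

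on $\mathcal G$, for large $D$. Set $Y_n^g=0$ for odd $n$, and $Y_n=Y_n^h+Y_n^g$. Summing the increments proves parts 3 and 4. ∎

#### Step 2: Nearly optimal points nearly solve a recursion

By part 2 of Lemma 1, $\pi_n(a)$ depends only on $a_{<n}$. Let $B(q)=\sigma(\max\{q,q_*\})$. For $|a|\le1$, define

$$q_n=|a_{\le n}|^2,\qquad B_n=B(q_{n-1}),\qquad\varepsilon_n=B_na_n-\pi_n(a),$$

$$s_n=\xi'(q_{n-1})-\sum_{i\le n}\pi_i(a)^2=\operatorname{dist}\big(\psi(a_{<n}),\operatorname{span}(p_1,\dots,p_n)\big)^2.$$

Let $d_n$ be the length of $[q_{n-1},q_n]\cap[q_*,1]$. Finally, let $\Delta=\Delta(a)=A-F(a)$.

**Lemma 2.** *For every outcome and every $|a|\le1$,*

$$(1-|a|^2)+\sum_n\varepsilon_n^2+\sum_ns_nd_n+\sum_nd_n^2\le C\Delta.$$

*Proof.* Completing squares gives

$$2F(a)=\sum_nB_na_n^2+\sum_n\frac{\pi_n(a)^2}{B_n}-\sum_n\frac{\varepsilon_n^2}{B_n}.$$

Since $\alpha_2,\alpha_3>0$, both $\sigma$ and $\sigma'$ lie between positive constants on $[0,1]$. Hence $1/B_n-1/B_{n+1}\ge cd_n$ and

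$$B_na_n^2\le\int_{q_{n-1}}^{q_n}B-cd_n^2.$$

Summing by parts, and using $\sum_{i\le N}\pi_i(a)^2\le\xi'(q_N)$, we get

$$\begin{aligned}\sum_n\frac{\pi_n(a)^2}{B_n}&\le\frac{\xi'(0)}{B(0)}+\sum_n\frac{\xi'(q_n)-\xi'(q_{n-1})}{B(q_n)}-\sum_ns_n\Big(\frac1{B_n}-\frac1{B_{n+1}}\Big)\\&\le\frac{\xi'(0)}{B(0)}+\int_0^{q_N}\frac{\xi''}B-c\sum_ns_nd_n.\end{aligned}$$

Finally, $\xi'(q_*)=q_*\sigma(q_*)^2$ implies $2A=\xi'(0)/B(0)+\int_0^1(B+\xi''/B)$. Subtracting proves the lemma. ∎

#### Step 3: The attacker must commit to earlier coordinates

We first need a covering bound.

**Lemma 3.** *Fix $\eta>0$ and let $D$ be large enough in terms of $\eta$. Let $S$ be a subspace of $\mathbb R^n\otimes\mathbb R^n$ of dimension at most $D$, and let $u\ge0$. Then the set*

$$\{a:\ |a|\le1,\ \operatorname{dist}(a\otimes a,S)\le u\}$$

*is covered by at most $2\exp(2D^{2/3})$ balls of radius $3\sqrt{u+\eta}$.*

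*Proof.* Assume that the set is nonempty. Let $X$ be a maximal $3\sqrt{u+\eta}$-separated subset, and put $\lambda=D^{2/3}$. Choose $b$ to maximize

$$\log\sum_{a\in X}e^{\langle b,a\rangle}-\frac{|b|^2}{2\lambda}.$$

Draw $a\in X$ with probability proportional to $e^{\langle b,a\rangle}$. Stationarity gives $m:=\mathbb Ea=b/\lambda$. Thus $|b|\le\lambda$, and each point has probability at most $e^{2\lambda}/|X|$.

Put $y=a-m$. Maximality of $b$ gives $\mathbb Ee^{\langle v,y\rangle}\le e^{|v|^2/(2\lambda)}$ for all $v$. So $\mathbb E\langle m,y\rangle^2\le1/\lambda$, and $\mathbb E\langle y,y'\rangle^4\le C/\lambda^2$ for an independent copy $y'$. Let $P_S$ project onto $S$. Cauchy–Schwarz for the Frobenius norm gives

$$\mathbb E|P_S(y\otimes y)|^2\le\|P_S\|_F\big(\mathbb E\langle y,y'\rangle^4\big)^{1/2}\le C\sqrt D/\lambda=o(1).$$

On the other hand,

$$(|y|^2+\langle m,y\rangle)^2=\langle a\otimes a,y\otimes y\rangle\le|P_S(y\otimes y)|+u|y|^2.$$

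As $|y|\le2$, Markov's inequality gives $|y|^4\le u|y|^2+\eta^2$ with probability at least $1/2$. This implies $|a-m|^2\le u+\eta$, which at most one point of $X$ can satisfy. Hence $1/2\le e^{2\lambda}/|X|$. ∎

The next lemma says that $o(D)$ bits of advice suffice to predict the prefixes of a nearly optimal point. Write $\bar\Delta=\Delta+\kappa$.

**Lemma 4.** *There is a deterministic set of $\exp(O(D^{2/3}))$ codes, where the implied constant may depend on $\kappa$. Each code determines numbers $\hat B_n\in[B(0),B(1)]$ and $\mathcal F_{n-1}$-measurable points $\mu_n=(\nu_n,\hat a_n)\in\mathbb R^{n-1}\times\mathbb R$ with $|\mu_n|\le1$ and $\xi''(|\mu_n|^2)\le\hat B_n^2$. For every outcome and every $|a|\le1$, some code satisfies*

$$\sum_na_n^2|a_{\le n}-\mu_n|^2\le C\sqrt{\bar\Delta}, \tag{9}$$

$$\sum_n(\hat B_na_n-\pi_n(a))^2\le C\bar\Delta, \tag{10}$$

$$|\langle a_{<n}-\nu_n,\nu_n\rangle|+|(a_n-\hat a_n)\hat a_n|\le2\kappa\quad\text{for all }n. \tag{11}$$

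*Proof.* **Lists.** For each $t$, we construct an $\mathcal F_{t-1}$-measurable list of $\exp(O(D^{2/3}))$ points in $\mathbb R^{t-1}$, making all choices by fixed measurable rules. For every $a$, the list will contain a point $v$ with $|a_{<t}-v|^2\le C\mathcal E_t$, where

$$\mathcal E_t=\begin{cases}\min\{1,\ \bar\Delta/(q_*-q_{t-1})^2\},&q_{t-1}<q_*,\\ \sqrt{s_t}+\kappa,&q_{t-1}\ge q_*.\end{cases}$$

For $t=1$, the zero vector suffices.

For the second case, the degree-two component of $\psi(a_{<t})$ is $\sqrt3\,\alpha_3\,a_{<t}\otimes a_{<t}$. It lies within $\sqrt{s_t}$ of the span of the degree-two components of $p_1,\dots,p_t$. Apply Lemma 3 to this span, with $\eta=\kappa$ and every multiple $u$ of $\kappa$ in $[0,C]$. Include all the centers in the list.

For the first case, write $\pi_{<t}=(\pi_n)_{n<t}$. For each multiple $R\le1$ of $\kappa$, include a minimizer $v$ of $|B(0)v-\pi_{<t}(v)|$ on the sphere of radius $R$.

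Given $a$ with $q_{t-1}<q_*$, round $|a_{<t}|$ down to such an $R$, and let $a'$ be $a_{<t}$ rescaled to norm $R$. By Lemma 2 and the Lipschitz bound on $\psi$, we have $|B(0)a'-\pi_{<t}(a')|\le C\sqrt{\bar\Delta}$. The minimizer $v$ satisfies the same bound. Since $|a'|=|v|=R$,

$$|\pi_{<t}(a')-\pi_{<t}(v)|^2\le2\xi'(R^2)-2\xi'(\langle a',v\rangle)\le\xi''(R^2)|a'-v|^2.$$

Therefore $(\sigma(q_*)-\sigma(R^2))|a'-v|\le C\sqrt{\bar\Delta}$. The first factor is at least $c(q_*-q_{t-1})$, which gives the required bound.

**Blocks.** Call $n$ a breakpoint if $\lfloor q_n/\kappa\rfloor>\lfloor q_{n-1}/\kappa\rfloor$. There are at most $1/\kappa$ breakpoints. Cut $\{1,\dots,N\}$ after each one, and let $t(n)$ be the first index of the block containing $n$. Then $q_{n-1}-q_{t(n)-1}<\kappa$, and $a_n^2<\kappa$ unless $n$ is a breakpoint. We claim that

$$\sum_na_n^2\,\mathcal E_{t(n)}\le C\sqrt{\bar\Delta}. \tag{12}$$

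First consider the blocks with $q_{t-1}<q_*$, and view $a_n^2$ as the length of $[q_{n-1},q_n]$. The parts of these intervals below $q_*$ contribute at most

$$\int_0^{q_*}\min\{1,\bar\Delta/(q_*-q)^2\}\,dq\le2\sqrt{\bar\Delta}.$$

At most one of these blocks extends above $q_*$. It does so by at most $\kappa+\max_nd_n\le C\sqrt{\bar\Delta}$, and it has $\mathcal E_t\le1$.

In the remaining blocks, $a_n^2=d_n$. With $t=t(n)$, the identity $\pi_i(a)=B_ia_i-\varepsilon_i$ and Lemma 2 give

$$s_t\le s_n+\sum_{t<i\le n}\pi_i(a)^2\le s_n+C(\kappa+d_n+\Delta).$$

Lemma 2 now yields $\sum a_n^2s_{t(n)}\le C\bar\Delta$ over these blocks. Cauchy–Schwarz completes the proof of (12).

**The code.** For each block, take the list point $v$ found above. Project $a_{<t}$ onto the line through $v$, and round the signed length of the projection towards zero to a multiple of $\kappa$. Use the resulting vector as $\nu_n$ throughout the block, with $\nu_n=0$ if $v=0$.

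At a breakpoint, let $\hat a_n$ be $a_n$ rounded in the same way. Elsewhere let $\hat a_n=0$. Put

$$\hat B_n=B\big(\min\{1,\ \kappa\lfloor q_n/\kappa\rfloor+\kappa\}\big).$$

The code records the breakpoints, the values $\lfloor q_n/\kappa\rfloor$ at them, the list indices and the rounded numbers. We allow every record that arises from some $a$ and some outcome. There are $\exp(O(D^{2/3}))$ such records.

For a fixed record, $\mu_n$ is $\mathcal F_{n-1}$-measurable, where an invalid list index is read as $v=0$. Rounding towards zero ensures the two constraints on $|\mu_n|$ for every allowed record. It also gives (11).

For the code of $a$, we have $|a_{\le n}-\mu_n|^2\le C(\mathcal E_{t(n)}+\kappa)$, so (12) gives (9). Finally, $|\hat B_n-B_n|\le C(d_n+\kappa)$, so Lemma 2 gives (10). ∎

#### Step 4: The gain from the remaining freedom

Fix a $\kappa$-net $\mathcal N$ of the unit ball of $\mathbb R^N$, contained in that ball, with $\log|\mathcal N|\le N\log(3/\kappa)\le4\theta^3D$.

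**Lemma 5.** *With probability $1-o(1)$, every $a\in\mathcal N$ satisfies*

$$\sum_na_nY_n(a_{\le n})\le C\theta\sqrt{\Delta(a)}+C\theta^2.$$

*Proof.* Work on $\mathcal G$. For a given code, split the sum as

$$\sum_na_n\big(Y_n(a_{\le n})-Y_n(\mu_n)\big)+\sum_na_nY_n(\mu_n). \tag{13}$$

**The first sum.** Apply (P3) with $\lambda=\theta D$ and $\Lambda=8\theta^3D$. Take a union bound over $a\in\mathcal N$ and all codes. With probability $1-o(1)$, the first sum is always at most

$$C\theta\sum_na_n^2|a_{\le n}-\mu_n|^2+8\theta^2.$$

For the code of $a$, this is at most $C\theta\sqrt{\bar\Delta}+8\theta^2$ by (9).

**Linearizing the recursion.** Define

$$\chi_n(a)=\int_0^1\partial_{e_n}\psi(a_{<n}+ta_ne_n)\,dt.$$

Then $\psi(a)=\psi(0)+\sum_na_n\chi_n(a)$. The map $\chi_n$ is $C$-Lipschitz and takes values in

$$W_n=\operatorname{span}\psi(\mathbb R^n)\ominus\operatorname{span}\psi(\mathbb R^{n-1}).$$

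These spaces are mutually orthogonal. Taking differences of the kernel $\xi'$ gives

$$\langle\chi_n(a),\chi_n(a')\rangle=\int_0^1\xi''\big(\langle a_{<n},a'_{<n}\rangle+ta_na'_n\big)\,dt.$$

Consequently $\sigma(0)\le|\chi_n(\mu_n)|\le\hat B_n$. For the code of $a$, (11) also shows that the component of $\chi_n(a)-\chi_n(\mu_n)$ parallel to $\chi_n(\mu_n)$ has norm at most $C\kappa$.

Define two contractions and their product:

$$\mathsf Tb=\sum_nb_n\frac{\chi_n(\mu_n)}{\hat B_n},\qquad\mathsf Py=(\langle p_n,y\rangle)_{n\le N},\qquad L=\mathsf{PT}.$$

Since $p_n\perp W_i$ for $i\ge n$, the matrix $L$ is strictly lower triangular. For a fixed code, its $n$th row is $\mathcal F_{n-1}$-measurable.

Now take the code of $a$ and put $b_n=\hat B_na_n$. Let $r$ be the component of $\sum_na_n(\chi_n(a)-\chi_n(\mu_n))$ orthogonal to the range of $\mathsf T$. The other component has norm at most $C\kappa$. By (9) and (10),

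$$b=Lb+\mathsf P\psi(0)+\mathsf Pr+\varepsilon',\qquad|r|^2\le C\sqrt{\bar\Delta},\qquad|\varepsilon'|^2\le C\bar\Delta. \tag{14}$$

**A resolvent inequality.** For a fixed code, set

$$\gamma_n=Y_n(\mu_n)/\hat B_n,\qquad z=1+\theta,\qquad M=(z\,\mathrm{Id}-L)^{-1},\qquad M_0=M-z^{-1}\mathrm{Id}.$$

Then $\|M\|\le1/\theta$, the matrix $M_0$ is strictly lower triangular, and row $n$ of $M$ is $\mathcal F_{n-1}$-measurable. With probability $1-o(1)$, simultaneously for all codes,

$$|\gamma|^2\le C\kappa,\qquad\langle\gamma,M_0\gamma\rangle\le\kappa,\qquad\langle\gamma,M\mathsf P\psi(0)\rangle\le\kappa. \tag{15}$$

Indeed, part 3 of Lemma 1 gives $\mathbb E[e^{cD\gamma_n^2}\mid\mathcal F_{n-1}]\le2$. So the first bound fails for a fixed code with probability at most $e^{-N}$.

In the other two expressions, the coefficient of $\gamma_n$ is predictable. When the first bound holds, the coefficient vector has norm at most $C/\theta$. Apply (P3) with $\lambda=D^{7/8}$ and $\Lambda=D^{3/4}$. Both expressions are then at most $o(1)$, and the failure probabilities permit a union bound over the codes. This proves (15).

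Let $v=M^\top\gamma$, so that $L^\top v=zv-\gamma$. Let $v'$ be the component of $\mathsf P^\top v$ orthogonal to the range of $\mathsf T$. Since $\mathsf P$ and $\mathsf T$ are contractions,

$$|v'|^2\le|\mathsf P^\top v|^2-|\mathsf T^\top\mathsf P^\top v|^2\le|v|^2-|zv-\gamma|^2.$$

Expanding and using (15), we obtain

$$(z^2-1)|v|^2+|v'|^2\le2z\langle\gamma,M\gamma\rangle-|\gamma|^2=|\gamma|^2+2z\langle\gamma,M_0\gamma\rangle\le C\kappa.$$

As $\kappa\le\theta^3$, this gives $|v|\le C\theta$ and $|v'|\le C\theta^{3/2}$.

**The second sum.** For the code of $a$, (14) shows that the second sum in (13) equals

$$\langle\gamma,b\rangle=\langle v,zb-Lb\rangle=\langle v,\theta b+\varepsilon'\rangle+\langle v',r\rangle+\langle\gamma,M\mathsf P\psi(0)\rangle.$$

This is at most

$$C\theta^2+C\theta\bar\Delta^{1/2}+C\theta^{3/2}\bar\Delta^{1/4}+\kappa\le C\theta^2+C\theta\sqrt{\bar\Delta}.$$

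The lemma follows from $\sqrt{\bar\Delta}\le\sqrt\Delta+\theta$. ∎

#### Step 5: Using the query budget

Let $a\in\mathcal N$ be a nearest point to $\Pi x$, and write $\Delta=\Delta(a)$. Lemmas 1 and 5 give, with probability $1-o(1)$,

$$h(a)+g(a^{\rm ev})\le A-\Delta+C\theta\sqrt\Delta+C\theta^2\le A-\Delta/2+C\theta^2.$$

We have $0\le\Delta\le C$, and the left side has bounded second moment by (P1). So the exceptional event contributes $o(1)$ in expectation. Moreover, $\mathbb Eh(x)=\mathbb Eh(\Pi x)\le\mathbb Eh(a)+C\kappa$. Therefore

$$\mathbb E[h(x)+g(a^{\rm ev})]\le A-\tfrac12\mathbb E\Delta+C\theta^2+o(1). \tag{16}$$

Next, $|x-\Pi x|^2\le1-|a|^2+2\kappa$, and $\varepsilon_n=B_na_n$ for odd $n$. Lemma 2 therefore gives

$$|x-a^{\rm ev}|^2\le C(\Delta+\kappa).$$

Both $x$ and $a^{\rm ev}$ are determined by $h$, the seed and the query answers. By (5) and the Lipschitz bound on $\tilde\phi$,

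$$\mathbb E[g(x)-g(a^{\rm ev})]\le C\,\mathbb E\Big[\frac{|\hat G|}{\sqrt D}\sqrt{\Delta+\kappa}\Big]\le\tfrac12\mathbb E\Delta+\kappa+C\rho. \tag{17}$$

Adding (16) and (17) yields $\mathbb Ef(x)\le A+C(\rho+\theta^2)+o(1)$. This proves Theorem 2. ∎

### A.4 Proofs of Proposition 1, Corollary 1 and Table 1

**Proposition 1.** By (5), every attack has $\mathbb Eg(x)\le\sqrt{\rho\,\zeta(1)}$. An attacker without queries can run the same attack against its own independent copy of $g$. This preserves the law of $(h,x)$ and makes the output independent of the true residual. Hence $\mathbb Eh(x)\le V_D(0,\kappa)\le\mathbb E\max_{|y|\le1} h(y)$. Neither step uses a bound on the access to $h$. ∎

**Corollary 1.** The lower bound is (4). If $\kappa\le\rho^{3/4}$, then $\rho+\kappa^{2/3}\le2\sqrt\rho$, and Theorem 2 gives the upper bound. If $\mathrm{OPT}=A$, take the smaller of the bounds in Theorem 2 and Proposition 1.

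For the last statement, $\alpha_1=0$ gives $q_*=0$ and $Z=\zeta(1)$. Choose $\ell$ with $\rho^{-1/4}\ll\ell\ll\rho^{-1/2}$ and $\ell\rho\le\kappa$. Then (3) matches Proposition 1 up to $o(\sqrt\rho)$. ∎

**Table 1.** The sufficient budgets follow from (4). In the second row we take $\rho=\kappa=C\delta^{3/2}$.

By Theorem 2, a gain of $\delta$ requires $\rho\ge c\delta$ or $\kappa\ge c\,\delta^{3/2}/\log(1/\delta)$. This gives the necessary budget in the first row, and in the second row when $\kappa=O(\rho)$. If $\mathrm{OPT}=A$, Proposition 1 requires $\rho\ge\delta^2/\zeta(1)$, which gives the third row. ∎
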